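# A Short Proof of the Seed Bounds for De-anonymizing Clustered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiasserini, Garetto and Leonardi showed that a clustered network can be de-anonymized from a very small, compact set of seeds. We give a short, self-contained proof of their result. Sparse clusters need two counting arguments, and dense clusters reduce to sparse ones after a single pass of edge deletion. The proof also saves a logarithmic factor in the number of seeds for sparse clusters. For the densest clusters, the assumption that the degree is $\Omega(\log n)$ must be read with a sufficiently large constant: we show that the result is false otherwise.

## I. Introduction

Removing the names from a social network does not make its members anonymous. An attacker who holds two networks with the same users, and knows the correspondence for a few of them (the seeds), can often recover the rest from the links alone [1].

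The usual model treats the two networks as independent edge samples of one ground-truth graph [2]. For Erdős–Rényi graphs, Korula and Lattanzi [3] and Yartseva and Grossglauser [4] analysed algorithms that match two nodes once enough of their neighbors have been matched. The algorithm of [4], Percolation Graph Matching (PGM), is studied through bootstrap percolation [5].

Clustering threatens such rules, because different nodes may share many neighbors. Chiasserini, Garetto and Leonardi [6] showed that it can nevertheless help the attacker. Their main result [6, Table I] bounds the number of seeds needed in a family of geometric random graphs. For sparse clusters, their proof locates the nodes near the seeds, transfers the results of [4], [5] to that region, and grows the region ring by ring. For dense clusters, it develops a bipartite version of PGM and repeatedly extracts bipartite subgraphs from estimated distances.

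The later results known to us concern other settings. Rácz and Sridhar [7] give information-theoretic guarantees without seeds, for edge probabilities polynomially smaller than $n^{-1/2}$. Huang, Jiao, Li and Li [8] treat spherical graphs of at least polylogarithmic dimension.

Our proof rests on three observations.

(i) With sparse clusters, one first-moment bound excludes errors over the whole graph. No node has to be located.

(ii) One union bound shows that the matching cannot stall. No percolation theorem is needed.

(iii) Capping the edge probabilities of the model at a constant gives the same model with other parameters. Hence dense clusters need no separate matching argument.

Several ingredients are borrowed. The threshold proportional to the degree, the removal of short edges, and their detection through common neighbors all come from [6]. Our algorithm is close to the "filtered PGM" that is evaluated there by simulation. Considering the first error is as in [3]. Tiling space is standard for geometric graphs, including in bootstrap percolation [9], [10].

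## II. Notation and preliminaries

The ground-truth graph has a vertex set $\mathcal V$ of size $n$. Each of its edges is placed in $\mathcal G_1$ with a fixed probability $s\in(0,1]$ and, independently, in $\mathcal G_2$ with the same probability. The attacker sees $\mathcal G_1$ and a randomly relabeled copy of $\mathcal G_2$. The attacker also knows the model parameters and the correspondence on a seed set $\mathcal A_0$ of size $a_0$.

A *pair* $[i,j]$ consists of a node $i$ of $\mathcal G_1$ and a node $j$ of $\mathcal G_2$. It is *good* if $i=j$ and *bad* otherwise. A pair $[l,l']$ is a *witness* for $[i,j]$ if $il$ is an edge of $\mathcal G_1$ and $jl'$ is an edge of $\mathcal G_2$.

**Two-threshold matching.** Initially the seeds are matched.

1. Match every pair of non-seed nodes with at least $r_0$ witnesses among the seeds. Abort if two such pairs conflict.
2. While some pair of unmatched nodes has at least $r_1$ matched witnesses, match one such pair.

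**Tail bounds.** If $X$ is a sum of independent indicators, then

$$\mathbb P(X\le \mu/2)\le e^{-\mu/8}\ \text{ if } \mathbb EX\ge\mu,\qquad \mathbb P(X\ge 2\mu)\le e^{-\mu/3}\ \text{ if } \mathbb EX\le\mu, \tag{1}$$

$$\mathbb P(X\ge r)\le (\mathbb EX)^r/r!\quad\text{for integers } r\ge1. \tag{2}$$

The bounds (1) are Chernoff's, and (2) is a union bound over sets of $r$ indicators. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

## III. Clustered network model

We use the model of [6]. The nodes have independent uniform positions $x_i$ in the torus $[0,1]^k$, hidden from the attacker. Given the positions, ground-truth edges are independent. Nodes at distance $d_{ij}$ are joined with probability

$$p_{ij}=Kf(d_{ij}),\qquad f(d)=\min\{1,(C/d)^\beta\}.$$

Here $k$ and $\beta>k$ are fixed. The cluster density $K\le1$ and the cluster radius $C$ may depend on $n$. We may assume that $C\le\sqrt k/2$, the diameter of the torus. Put

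$$m=nC^k,\qquad D=mK,\qquad L=\log(e/K).$$

Since $\beta>k$, the integral of $f$ over the torus is $\Theta(C^k)$. Thus a cluster has $\Theta(m)$ nodes and the average degree is $\Theta(D)$.

We assume throughout that $D\to\infty$ and $D=o(n)$. Both conditions hold in the two regimes of [6]. There $D=\Omega(\log n)$, sparse clusters have $K\to0$, and the construction for dense clusters requires $C\to0$.

The seeds are chosen from the positions, without looking at the edges. They are *compact*: their mutual distances are at most $\rho C$, for an arbitrary constant $\rho\ge2$.

## IV. Overview and main results

One statement covers all cluster densities.

**Theorem 1.** *There are a constant $A=A(k,\beta,s,\rho)$ and a polynomial-time algorithm such that, if*

$$DL\ge A\log n\qquad\text{and}\qquad a_0KL\ge A\log m, \tag{3}$$

*then w.h.p. the algorithm matches $n-o(n)$ good pairs and no bad pair. If also $D\ge A\log n$, then w.h.p. it matches all $n$ good pairs.*

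Table I lists the consequences for $D=\Omega(\log n)$. They are derived in Section VI-C.

**Table I. Sufficient seed set size**

| Scenario | In [6] | From Theorem 1 |
|---|---|---|
| Sparse: $K=o(m^{-\gamma})$ for some $\gamma>0$ | $\Theta((\log m)/K)$ | $O(1/K)$ |
| Dense: $K=\omega(m^{-\gamma})$ for all $\gamma>0$ | $O(m^\eta)$ for all $\eta>0$ | $O((\log m)/(KL))=m^{o(1)}$ |

If $K\to0$, then $D=\Omega(\log n)$ implies the first condition in (3). Otherwise, that condition asks that the constant in $\Omega(\log n)$ be large enough. This requirement is not stated in [6], but it cannot be dropped.

**Proposition 1.** *Let $s<1$, $a_0=o(n)$ and $DL\le\alpha\log n$. Any algorithm matches at least $0.9n$ nodes without error with probability at most $O(\alpha)+o(1)$, where the implied constant depends only on $k,\beta,s$.*

For example, the dense-cluster claim fails for $K=1$, $s=1/2$ and $m=\alpha\log n$ with $\alpha$ small.

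Sections V and VI contain the whole proof of Theorem 1 and use neither appendix. Appendix A proves Proposition 1. Appendix B gives a direct proof of the bipartite result [6, Theorem 4], which our argument bypasses.

## V. Sparse clusters

To prepare for dense clusters, we allow short edges to be missing. A *$\lambda$-pruning* of $(\mathcal G_1,\mathcal G_2)$ is obtained by deleting any edges of length less than $\lambda C$. The deletions may depend on the graphs in any way.

**Theorem 2.** *For each $\lambda\ge0$ there are constants $\varepsilon_\lambda\in(0,1)$ and $A_\lambda$ with the following property. Suppose that $K\le\varepsilon_\lambda$, and that $\lambda=0$ or $C\to0$. Then Theorem 1 holds with $A=A_\lambda$ for two-threshold matching, run with the thresholds (5) on any $\lambda$-pruning.*

In this section implied constants may depend on $k,\beta,s,\rho,\lambda$. They do not depend on $A$, which we take sufficiently large.

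**Cells.** Cut the torus into cubic cells of side $h=1/\lceil\sqrt k/C\rceil$. There are at least two cells, each of diameter at most $C$. The expected number of nodes in a cell is $M=nh^k=\Theta(m)$.

Since $KL\le1$, we have $m\ge DL\ge A\log n$, so $M\ge16\log n$. By (1), w.h.p. every cell holds between $M/2$ and $2M$ nodes. Fix such positions, and fix the seeds. Then

$$a_0=O(m),\qquad \max_i\sum_{j\ne i}p_{ij}=O\Big(MK\sum_{u\ge1}u^{k-1-\beta}\Big)=O(D). \tag{4}$$

Indeed, the seeds meet $O(1)$ cells, and $O(u^{k-1})$ cells lie at a distance between $(u-1)C$ and $uC$ from any point.

Let $\Lambda=\lambda+2\rho+2$. Call two subsets of the torus *linked* if all distances between them lie in $[\lambda C,\Lambda C]$. Every nonempty set $X$ of diameter at most $\rho C$ is linked to some cell. If $\lambda=0$, take a cell meeting $X$. Otherwise $C\to0$, and we can take the cell of a point at distance $(\lambda+\rho+1)C$ from a point of $X$.

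In particular, the seeds are linked to a cell $Q_0$. Also, any two adjacent cells are linked to a common cell, so the links form a connected graph on the cells.

Call an edge *solid* if it has length at least $\lambda C$ and belongs to both graphs. Solid edges survive pruning. Two nodes in linked sets are joined by a solid edge with probability at least $cK$, where $c=s^2\Lambda^{-\beta}$. Different edges are independent. We set

$$r_0=\lceil ca_0K/2\rceil,\qquad r_1=\lceil cMK/8\rceil. \tag{5}$$

For large $n$ we have $L=\log(em/D)\le\log m$, so (3) gives $a_0K\ge A$. In particular, $r_0,r_1\ge2$.

**Lemma 1.** *W.h.p. no bad pair has $r_0$ witnesses among the seeds, or $r_1$ witnesses among all the good pairs.*

*Proof.* Pruning only removes witnesses, so we count them before pruning. Let $(W,r)$ be $(\mathcal A_0,r_0)$ or $(\mathcal V,r_1)$. For $i\ne j$, the number of witnesses $[l,l]$ of $[i,j]$ with $l\in W$ is a sum of independent indicators. Its mean is at most

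$$\mu_{ij}=\sum_{l\in W\setminus\{i,j\}}p_{il}p_{jl}.$$

In the first case $\mu_{ij}\le a_0K^2$, and in the second $\mu_{ij}=O(DK)$ by (4). So in both cases $e\mu_{ij}/r\le BK$ for a constant $B\ge1$. Choose $\varepsilon_\lambda=1/(eB^2)$, which makes $BK\le\sqrt{K/e}=e^{-L/2}$.

By (4), $\sum_{i\ne j}\mu_{ij}=O(|W|D^2)$. By (2) and $r!\ge(r/e)^{r-1}$, the expected number of bad pairs reaching the threshold is at most

$$\sum_{i\ne j}\frac{\mu_{ij}^r}{r!}\le e^{-(r-1)L/2}\sum_{i\ne j}\mu_{ij}=O\big(|W|D^2e^{-rL/4}\big).$$

By (3), this is $O(m^{3-\Omega(A)})$ in the first case and $O(n^{3-\Omega(A)})$ in the second. Both tend to zero. ∎

Now let $t_0=\lceil\delta M\rceil$ for an arbitrary fixed $\delta\in(0,1/5)$. If $D\ge A\log n$, take $t_0=1$ instead. We identify each cell with the set of its nodes.

**Lemma 2.** *W.h.p. the following holds for all distinct linked cells $Q,Q'$ and all integers $t\in[t_0,M/4]$. If $U\subseteq Q$ and $T\subseteq Q'$ both have size $t$, then some node of $T$ has at least $r_1$ solid edges to $Q\setminus U$.*

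*Proof.* Since $|Q\setminus U|\ge M/4$, the expected number of solid edges between $T$ and $Q\setminus U$ is at least $tcMK/4$. If the conclusion fails, there are fewer than $tcMK/8$. By (1), this has probability at most $e^{-tcMK/32}$.

Given $Q,Q',t$, there are at most $(2eM/t)^{2t}$ choices of $U$ and $T$. The total failure probability is therefore at most

$$n^2\sum_{t\ge t_0}z^t,\qquad z=(2eM/t_0)^2e^{-cMK/32}.$$

If $t_0=\lceil\delta M\rceil$, then $z\to0$ and $t_0\ge\delta\log n$. If $D\ge A\log n$, then $z\le n^{-3}$. In both cases the bound tends to zero. ∎

*Proof of Theorem 2.* The first bad pair to be matched would have reached its threshold with good witnesses only. By Lemma 1, there are thus no errors. Let $u(Q)$ be the number of nodes of $Q$ left unmatched at the end.

A non-seed node of $Q_0$ has fewer than $r_0$ solid edges to the seeds with probability at most $e^{-ca_0K/8}\le1/16$. These events are independent, and $|Q_0|\le2M$. By (1), w.h.p. step 1 already ensures that $u(Q_0)\le M/4$.

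Next, for distinct linked cells and integers $t\in[t_0,M/4]$,

$$u(Q)\le t\quad\Longrightarrow\quad u(Q')<t. \tag{6}$$

Otherwise, let $T$ consist of $t$ unmatched nodes of $Q'$, and let $U\subseteq Q$ be a set of size $t$ containing all unmatched nodes of $Q$. By Lemma 2, some $[i,i]$ with $i\in T$ has $r_1$ matched witnesses, so step 2 cannot have stopped.

Apply (6) with $t=\lfloor M/4\rfloor$ along the links from $Q_0$. This gives $t^*:=\max_Q u(Q)\le M/4$. If $t^*\ge t_0$, then (6) with $t=t^*$ gives $u(Q')<t^*$ for every cell $Q'$, a contradiction.

Hence $t^*<t_0$. If $t_0=1$, every node is matched. Otherwise fewer than $\delta n$ nodes are unmatched, and $\delta$ was arbitrary. ∎

## VI. Dense clusters

### A. Results on common neighbors

Let $N_{ij}$ be the number of common neighbors of $i$ and $j$ in one of the two observed graphs.

**Lemma 3.** *Given $x_i$ and $x_j$, the variable $N_{ij}$ is binomial with mean between $b_1Dp_{ij}$ and $b_2Dp_{ij}$. The constants $0<b_1\le b_2$ depend only on $k,\beta,s$.*

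*Proof.* Each of the other $n-2$ nodes is a common neighbor independently, with probability

$$s^2K^2\int f(\|y-x_i\|)\,f(\|y-x_j\|)\,dy.$$

For $y$ within distance $C$ of $x_i$, the integrand is at least $f(d_{ij}+C)\ge2^{-\beta}f(d_{ij})$. For every $y$, one of the two distances is at least $d_{ij}/2$, so the integrand is at most

$$2^\beta f(d_{ij})\big(f(\|y-x_i\|)+f(\|y-x_j\|)\big).$$

The integral is therefore $\Theta(C^kf(d_{ij}))$. ∎

### B. The de-anonymization procedure

Fix the constants in this order: first $\lambda=(4b_2/b_1)^{1/\beta}>1$, then $\varepsilon=\min\{\varepsilon_0,\varepsilon_\lambda\}$, and finally a sufficiently large $A$.

*Proof of Theorem 1.* If $K\le\varepsilon$, apply Theorem 2 with no pruning. So suppose that $K>\varepsilon$, and put

$$K'=\varepsilon,\qquad C'=C(K/\varepsilon)^{1/\beta},\qquad \tau=b_1\varepsilon D/2.$$

Since $D=o(n)$, both $C$ and $C'$ tend to zero.

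The algorithm first filters each observed graph, deleting simultaneously all edges $ij$ with $N_{ij}\ge\tau$. It then runs two-threshold matching with the thresholds that Theorem 2 prescribes for $K',C',\lambda$.

By Lemma 3 and (1):

- If $d_{ij}\le C'$, then $p_{ij}\ge\varepsilon$ and $N_{ij}$ has mean at least $2\tau$. Hence $N_{ij}<\tau$ with probability at most $e^{-\tau/4}$.
- If $d_{ij}\ge\lambda C'$, then $p_{ij}\le\varepsilon\lambda^{-\beta}$ and the mean is at most $\tau/2$. Hence $N_{ij}\ge\tau$ with probability at most $e^{-\tau/6}$.

By (3), $D\ge A\log n/\log(e/\varepsilon)$, so $n^2e^{-\tau/6}\to0$. Thus w.h.p. the filter deletes every edge of length at most $C'$ and no edge of length at least $\lambda C'$.

For the analysis only, keep each ground-truth edge of length at most $C'$ independently with probability $\varepsilon/p_{ij}$, and remove the discarded edges from both unfiltered graphs. The ground-truth edge probabilities become

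$$\min\{p_{ij},\varepsilon\}=K'\min\{1,(C'/d_{ij})^\beta\}.$$

The result is exactly an instance of the model with parameters $K',C'$. By the previous paragraph, the filtered graphs are w.h.p. a $\lambda$-pruning of this instance.

It remains to check the hypotheses of Theorem 2. The seeds have diameter at most $\rho C'$, and the new parameters satisfy

$$m\le m'\le m/\varepsilon,\qquad K'\ge\varepsilon K,\qquad D'\ge\varepsilon D,\qquad L'\ge L.$$

For large $n$, each hypothesis of Theorem 1 therefore passes to the new instance, with $\varepsilon A/2\ge A_\lambda$ in place of $A$. Theorem 2 completes the proof. ∎

### C. Seed set size

Let $D=\Omega(\log n)$.

For sparse clusters, $L\ge\gamma\log m\to\infty$. The first condition in (3) then holds automatically, and the second holds once $a_0\ge A/(\gamma K)$. In particular, the $\Theta((\log m)/K)$ seeds of [6] suffice. That entry of their table must be read as a sufficient size, since fewer seeds also suffice.

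For dense clusters, $1/K=m^{o(1)}$. Under the degree condition discussed in Section IV, it is enough to take

$$a_0=\Big\lceil\frac{A\log m}{KL}\Big\rceil=O(m^\eta)\quad\text{for every }\eta>0.$$

One compact group of seeds suffices, where [6] uses two.

In both cases the required size is $o(m)$, so w.h.p. any single cell can supply the seeds. This proves Table I.

## VII. Conclusions

The seed bounds for clustered networks follow from elementary tail bounds, applied to a matching rule that never locates a node. Dense clusters differ from sparse ones only in their short edges, and one pass over each graph removes these. For $s<1$, the resulting degree condition is optimal up to a constant factor. We make no such claim for the number of seeds.

## Appendix A. Proof of Proposition 1

As is usual in converse bounds for graph matching (see, e.g., [11]), we exhibit relabelings that the attacker cannot rule out. We may assume that the algorithm is deterministic.

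Given the positions and the seeds, group the non-seed nodes within each cell of Section V into disjoint *couples*. There are $o(n)$ cells, so this gives $n/2-o(n)$ couples. For a couple $\{i,j\}$ and any other node $l$, the probabilities $p_{il}$ and $p_{jl}$ differ by a factor of at most $2^\beta$.

An outcome is a triple $\omega=(\mathcal G_1,\mathcal G_2,\pi)$, where $\pi$ is the uniform relabeling. Obtain $\omega^{ij}$ by exchanging $i$ with $j$ in $\mathcal G_2$, and $\pi(i)$ with $\pi(j)$. The attacker's input is unchanged.

A potential edge with parameter $p$ has four states, according to which of the two graphs contain it. The empty state has probability $1-(2s-s^2)p\ge(1-s)^{2p}$. Each other state has probability at least $s^2(1-s)p$.

Only the states of $il$ and $jl$, for $l\notin\{i,j\}$, can change. If both were empty, they remain empty. Bounding the probabilities of their old states by 1, we get

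$$\frac{\mathbb P(\omega^{ij})}{\mathbb P(\omega)}\ge e^{-B(Z_i+Z_j)},\qquad Z_i=\sum_{l\ne i}\Big(p_{il}+\mathbf 1\{il\in\mathcal G_1\cup\mathcal G_2\}\log\frac e{p_{il}}\Big).$$

Here $B=B(s,\beta)$, and the probabilities are conditional on the positions and seeds.

Call $i$ *heavy* if $BZ_i>\frac14\log n$. Since $\beta>k$, we have $\int f\log(1/f)=O(C^k)$. Averaging also over positions therefore gives $\mathbb EZ_i=O(DL)$. By Markov's inequality, used twice, at most $n/10$ nodes are heavy with probability $1-O(\alpha)$.

Let $E$ be the event that at most $n/10$ nodes are heavy and the algorithm matches at least $0.9n$ nodes without error. For $\omega\in E$ and large $n$, at least $n/4$ couples consist of two matched nodes that are not heavy. Each such couple satisfies $\mathbb P(\omega^{ij})\ge n^{-1/2}\mathbb P(\omega)$.

On $\omega^{ij}$ the algorithm errs exactly at $i$ and $j$. Hence $\omega^{ij}$ determines both the couple and $\omega$, so all these outcomes are distinct. Summing their probabilities gives $(n/4)\,n^{-1/2}\,\mathbb P(E)\le1$. Thus $\mathbb P(E)\to0$, and the proposition follows. ∎

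## Appendix B. The bipartite theorem

In PGM with threshold $r$, the seeds are initially *admitted*. Each step processes a new admitted pair and gives a mark to every pair that it witnesses. A pair reaching $r$ marks is admitted unless it conflicts with an admitted pair. On a bipartite graph, a *round* processes one pair from each side.

**Theorem 3** ([6, Theorem 4]). *Fix $r\ge4$ and $\theta>0$. Let the ground truth be an $N\times N$ bipartite graph with independent edges, where $N^{-1}\ll p_{\min}\le p_{ij}\le p_{\max}\le N^{-3.5/r}$. Put*

$$q=s^2p_{\min},\qquad t_c=\Big(\frac{(r-1)!}{Nq^r}\Big)^{1/(r-1)}.$$

*If each side has at least $a=\lceil(1+\theta)(1-1/r)t_c\rceil$ seeds, then w.h.p. PGM matches $N-o(N)$ good pairs on each side and no bad pair.*

*Proof.* We apply the ideas of [4], [5] directly to the bipartite graph. Consider the run in which bad pairs are never admitted. It agrees with the true run until the first error. When $[l,l]$ is processed, expose the edges from $l$ to the nodes not yet admitted. None of these has been exposed before.

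*Errors.* Fix $i\ne j$ on the same side. While neither is admitted, a step marks $[i,j]$ with at most $p_{\max}$ times the probability that it marks $[i,i]$. If $[i,j]$ is the first error, it is marked in at least $r$ of the first $2r-1$ steps that mark either pair. This has probability at most $\binom{2r-1}{r}p_{\max}^r=O(N^{-3.5})$. A union bound over at most $2N^2$ pairs excludes errors.

*Growth.* Each exposure marks the corresponding good pair with probability at least $q$. Couple the exposures of each node with its own sequence of independent $q$-coins. After $t$ rounds, the number of admitted pairs on a given side is then at least $X_t$, a nondecreasing process with

$$X_t\overset{d}{=}a+\mathrm{Bin}(N-a,\psi_t),\qquad \psi_t=\mathbb P(\mathrm{Bin}(t,q)\ge r).$$

The hypotheses give $a\to\infty$ and $a=o(N)$. For small fixed $\delta>0$ and large $N$, we claim that $\mathbb EX_t\ge(1+3\delta)t$ whenever $a\le t\le(1-4\delta)N$. By passing to subsequences, it suffices to check three cases.

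- If $tq\to\infty$, then $\mathbb EX_t\sim N$.
- If $tq$ has a finite positive limit, then $\mathbb EX_t=\Theta(N)$ and $t=o(N)$.
- If $tq\to0$, then $\psi_t\sim(tq)^r/r!$, and the weighted AM–GM inequality gives

$$\mathbb EX_t\sim t_c\Big[\Big(1-\frac1r\Big)(1+\theta)+\frac1r\Big(\frac t{t_c}\Big)^r\Big]\ge(1+\theta)^{1-1/r}\,t.$$

Since $\operatorname{Var}X_t\le\mathbb EX_t$, Chebyshev's inequality gives $\mathbb P(X_t<(1+2\delta)t)=O(1/t)$ in this range.

Put $t_1=a$ and $t_{v+1}=\lceil(1+\delta)t_v\rceil$. With probability $1-O(1/a)$, both sides satisfy $X_{t_v}\ge t_{v+1}$ for every $t_v\le(1-4\delta)N$. The seeds allow $t_1$ rounds, and completing $t_v$ rounds then allows $t_{v+1}$. So more than $(1-4\delta)N$ rounds are completed, and $\delta$ was arbitrarily small. ∎
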